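\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{observation}{Observation}
\newcommand{\eps}{\varepsilon}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\cov}{\mathrm{cov}}

\begin{document}

\title{The Doubly Dirty Multiple Access Channel\\ With and Without Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the two--user Gaussian multiple access channel with two independent
Gaussian interferences, each known non--causally to just one encoder, in the
limit of strong interference. Powers are constrained on average, and common
randomness is allowed. We first give a feedback scheme which needs no lattice
alignment, and which attains the capacity region whenever the two powers
differ by at least the noise variance. We then prove that without feedback,
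the lattice strategies of Philosof, Zamir, Erez and Khisti are exactly optimal
under an explicit high--SNR condition, in a regime where they fall short of
the known outer bound. For equal powers and $\mathrm{SNR}\ge 10$, the sum
capacity without feedback is thereby shown to equal
$\frac12\log(\frac12+\mathrm{SNR})$, whereas with feedback it exceeds
$\frac12\log(\frac34+\mathrm{SNR})$. Feedback can therefore increase capacity
once the knowledge of the interference is split between two encoders.
\end{abstract}
{\bf Index Terms:} Dirty paper, multiple access, feedback, distributed side
information, lattice strategies, converse theorems.

\section{Introduction}

An encoder that knows the interference in advance loses nothing to it
\cite{Costa}, and gains no capacity from feedback. Merhav and Weissman
\cite{MW} showed what feedback does provide in that setting: binning can be
replaced by a Schalkwijk--Kailath recursion \cite{SK}, in which the whole
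future of the interference is accounted for by a single number. Related schemes
treat channels with memory \cite{LE}, and multiple access channels whose
encoders know a common interference \cite{WVA}. It was recently shown that
feedback can increase the capacity of a discrete channel whose encoder sees
the state only one step ahead \cite{LA}.

Here we ask what the scheme of \cite{MW} can do when nobody knows the entire
interference. The model is the doubly dirty multiple access channel
\cite{PZ,PZEK},
\[
Y_i=X_{1i}+X_{2i}+S_{1i}+S_{2i}+Z_i,\qquad i=1,\ldots,n,
\]
where $\{S_{1i}\}$, $\{S_{2i}\}$ and $\{Z_i\}$ are independent white Gaussian
sequences with zero means and variances $Q_1$, $Q_2$ and $N$. Encoder $j$ has
its own message, of rate $R_j$. It knows $S_j^n$, and it obeys
$\frac1n\sum_i EX_{ji}^2\le P_j$. With feedback, $X_{ji}$ may also depend on
$Y^{i-1}$. All terminals may share randomness that is independent of the
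messages and the channel, and the average error probability must vanish. Let
$C$ and $C_{\rm fb}$ be the limits, as $Q_1,Q_2\to\infty$, of the sum
capacities without and with feedback. The limits exist by monotonicity, since
extra interference can be simulated from the common randomness. Logarithms are
natural, and we write
\[
g(v)=\tfrac12\log(2\pi e v),\qquad P_0=P_1+P_2+N,\qquad
N_0=2N+(\sqrt{P_1}-\sqrt{P_2})^2 .
\]

This channel is a standard example of the value of algebraic structure.
Philosof, Zamir, Erez and Khisti \cite{PZEK} showed that Costa's Gaussian
binning achieves no positive rate on it in the limit, and they proved the
following. First,
\[
C\le R_{\rm out}=\tfrac12\log\bigl(1+\min\{P_1,P_2\}/N\bigr).
\]
Second, lattice strategies attain $R_{\rm out}$ if
$\sqrt{P_1P_2}-\min\{P_1,P_2\}\ge N$. Third, in the remaining case they achieve,
for all $Q_1$ and $Q_2$, every rate pair with
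\begin{equation}\label{RL}
R_1+R_2\le R_{\rm lat}=\tfrac12\log(P_0/N_0).
\end{equation}
For equal powers, with $\mathrm{SNR}=P_1/N$, this leaves $C$ between
$\frac12\log(\frac12+\mathrm{SNR})$ and $\frac12\log(1+\mathrm{SNR})$. The same
gap appears in two--way relaying and in compute--and--forward \cite{WNPS,NG}.
Constant--gap results are available for finite $Q_j$ \cite{Wang}, but to our
knowledge $C$ has not been determined at any point where the bounds of
\cite{PZEK} differ.

As in the single--user problem of \cite{MW}, the existing converse survives
feedback.

\begin{observation}\label{obs}
$C_{\rm fb}\le R_{\rm out}$.
\end{observation}
\emph{Proof:} Let $W$ comprise both messages and the common randomness. Since
$X_2^n$ is a function of $(W,S_2^n,Y^n)$, and $Z_i$ is independent of $X_{1i}$,
\begin{align*}
h(Y^n|W,S_2^n)&=h(Z^n)+h(S_1^n)-h(X_1^n+Z^n|Y^n,W,S_2^n)\\
&\ge n[g(N)+g(Q_1)-g(P_1+N)].
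\end{align*}
Also, $h(Y^n|S_2^n)\le ng\bigl((\sqrt{Q_1}+\sqrt{P_1}+\sqrt{P_2}+\sqrt N)^2\bigr)$.
Fano's inequality gives $n(R_1+R_2)\le I(W;Y^n|S_2^n)+o(n)$. Let
$Q_1\to\infty$, and repeat with the users interchanged. Q.E.D.

Our first result is that feedback attains this bound in a strictly larger range
of powers than lattice strategies do. Define
\[
R_{\rm fb}=\begin{cases}
R_{\rm out}, & |P_1-P_2|\ge N,\\[2pt]
-\frac12\log\bigl(1-4P_1P_2/P_0^2\bigr), & |P_1-P_2|<N.
\end{cases}
\]

\begin{theorem}\label{thm:fb}
For all $Q_1,Q_2$, every pair with $R_1+R_2<R_{\rm fb}$ is achievable with
feedback to encoder 1 alone. In particular, $C_{\rm fb}=R_{\rm out}$ whenever
$|P_1-P_2|\ge N$.
\end{theorem}

To deduce that feedback helps, we need a converse that does not survive
feedback. Let
\[
\rho=\frac12+\frac{|P_1-P_2|}{2N_0}.
\]
The case left open in \cite{PZEK} is exactly $\rho<1$.

\begin{theorem}\label{thm:nofb}
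If $\rho<1$ and
\begin{equation}\label{cond}
\frac{P_0}{N_0}\ge 3+\frac{3(1+\rho^2)}{1-\rho},
\end{equation}
then $C=R_{\rm lat}$, and the limiting capacity region without feedback is the
triangle (\ref{RL}).
\end{theorem}

\begin{corollary}
Under the assumptions of Theorem \ref{thm:nofb}, $C_{\rm fb}>C$. In particular,
for equal powers and $\mathrm{SNR}\ge10$,
\[
C=\tfrac12\log\bigl(\tfrac12+\mathrm{SNR}\bigr),\qquad
C_{\rm fb}>\tfrac12\log\bigl(\tfrac34+\mathrm{SNR}\bigr).
\]
For $P_2=P_1+N$ and $P_1\ge21N$, both capacities are determined:
$C=R_{\rm lat}<R_{\rm out}=C_{\rm fb}$.
\end{corollary}
\emph{Proof:} Say $P_1\le P_2$, and let $d=\sqrt{P_2}-\sqrt{P_1}$. Since
$\rho<1$ means $d\sqrt{P_1}<N$, the identity
$N_0(P_1+N)-NP_0=(N-d\sqrt{P_1})^2$ gives $R_{\rm out}>R_{\rm lat}$. If
$P_2-P_1<N$, the inequality $R_{\rm fb}>R_{\rm lat}$ reduces to
$2\sqrt{P_1P_2}\,d^2<N(N+d^2)$, which holds because its left side is at most
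$(P_2-P_1)^2/2$.

For equal powers and $x=\mathrm{SNR}$, condition (\ref{cond}) reads
$x+\frac12\ge\frac{21}2$, and $e^{2R_{\rm fb}}=x+\frac34+\frac1{16x+4}$. In the
last case $\rho\le\frac34$, so the right side of (\ref{cond}) is at most $21.75$,
while its left side is at least $22/(1+\frac1{168})>21.8$. Q.E.D.

Section 2 proves Theorem \ref{thm:fb} by a variation on the scheme of
\cite{MW}. Section 3 proves Theorem \ref{thm:nofb}. The two sections are
independent, and each has its own local notation.

\section{A Variation on the Merhav--Weissman Scheme}

\subsection{Two Writers and One Proofreader}

By subtracting $X_1+S_1$ from the feedback, encoder 1 observes the dirty paper
channel $X_2+S_2+Z$ of encoder 2. If it decodes the codeword $U$ used on that
channel, it can treat $U$ as a second interference. It learns $U$ only after
the fact, but the scheme of \cite{MW} needs in advance only a discounted sum of
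the future interference. Encoder 2 will supply this sum, a few digits at a
time, as the messages of its dirty paper code. These messages depend on later
codewords, so encoder 2 prepares its transmission backwards in time, as in
\cite{MaW}.

Fix $\beta\ge0$ and $a>1$ such that, with $\sigma^2=N+\beta^2P_2$,
\begin{equation}\label{a}
a^2<\min\left\{\frac{(1+\beta)^2P_2}{\sigma^2},\ 1+\frac{P_1}{\sigma^2}\right\}.
\end{equation}
The right side equals $e^{2R_{\rm fb}}$ for the choice
\[
\beta=\begin{cases}0,&P_2\ge P_1+N,\\
(N+P_1-P_2)/(2P_2),&|P_1-P_2|<N,\\
N/P_2,&P_1\ge P_2+N.\end{cases}
\]
It therefore suffices to achieve the rate $\log a$ for either user, and then to
time--share.

Transmission takes place in rounds $t=0,\ldots,T$ of $m$ channel uses each, and
all signals below are vectors in $\mathbb R^m$. We let $m\to\infty$ first and
$T\to\infty$ afterwards. The letter $c$ denotes constants that do not depend on
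$m$ or $T$.

In each round, encoder 2 uses an independent draw from Costa's random binning
ensemble \cite{Costa} with parameter $1/(1+\beta)$. Given a message and
$S_{2,t}$, it selects a codeword $U_t$ and sends
$X_{2,t}=(U_t-S_{2,t})/(1+\beta)$, with $|X_{2,t}|^2\le mP_2$. On an encoding
failure we put $U_t=S_{2,t}$. Thus
\[
X_{2,t}+S_{2,t}+Z_t=U_t+V_t,\qquad V_t=Z_t-\beta X_{2,t}.
\]
Both the message and $U_t$ can be recovered from $U_t+V_t$, with probability
tending to one, at all rates below the single--letter value
\[
I(U;U+V)-I(U;S_2)=h(U|S_2)-h(V|U+V)\ge\tfrac12\log\frac{(1+\beta)^2P_2}{\sigma^2},
\]
which exceeds $\log a$. The ensemble is symmetric under a change of sign, so
$X_{2,t}$ has mean zero for every message.

\noindent\underline{Initialization:} The message of user $j$ is a point
$\theta_j\in[0,1]^m$, with $\theta_j=0$ for the user who has no message. Fix a
large integer $\ell$, let $\eps=2^{1-\ell}$, and define the step sizes
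\[
\Delta_{t,i}=2^{-\ell-\lfloor t\log_2a+i/m\rfloor}\le\eps a^{-t},\qquad
i=0,\ldots,m-1.
\]
Let $\lfloor\cdot\rfloor_t$ round the $i$--th coordinate down to a multiple of
$\Delta_{t,i}$. Encoder 2 sets $\Phi_{T+1}=\lfloor-\theta_2\rfloor_{T+1}$. Then,
for $t=T,T-1,\ldots,0$, it forms the message
\[
M_t=\bigl(\Phi_{t+1,i}\bmod\Delta_{t,i}\bigr)_{i=0}^{m-1},
\]
selects $U_t$ for this message, and computes
$\Phi_t=\lfloor\Phi_{t+1}+a^{-t}U_t\rfloor_t$.

The message $M_t$ is independent of the interference and the codebook of round
$t$. Since $\sum_{i}\lfloor x+i/m\rfloor=\lfloor mx\rfloor$, it consists of at
most $m\log_2a+1$ bits, which the code can carry. The scaled rounding error
\begin{equation}\label{r}
r_t=U_t+a^t(\Phi_{t+1}-\Phi_t)
\end{equation}
has coordinates in $[0,\eps)$. With probability tending to one,
$|U_t|^2\le cm$ for all $t$, and hence $|\Phi_0|^2\le cm$. At most $e^{cm}$ grid
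points satisfy this bound. Encoder 2 conveys $\Phi_0$ to encoder 1 in $c$
preliminary rounds of dirty paper coding, during which encoder 1 is silent.

\noindent\underline{Recursion:} In round $0$, encoder 1 sends
\[
X_{1,0}=\theta_1-\Phi_0-\sum_{t=0}^Ta^{-t}S_{1,t}.
\]
After round $t$, it decodes $(M_t,U_t)$ from the feedback and so obtains $V_t$.
The pair $(\Phi_t,U_t)$ confines $\Phi_{t+1,i}$ to a half--open interval of
length $\Delta_{t,i}$. Hence $M_t$ determines $\Phi_{t+1}$, and with it $r_t$.
Encoder 1 puts $e_0=V_0+r_0$, and for $t\ge1$ it transmits and updates by
\[
X_{1,t}=-(a-a^{-1})e_{t-1},\qquad e_t=ae_{t-1}+X_{1,t}+V_t+r_t .
\]

\noindent\underline{Decoding:} The receiver computes
$\Theta=\sum_{t=0}^Ta^{-t}Y_t$ and chooses the nearest message point.

\noindent\underline{Analysis:} Suppose first that encoder 1 is given the correct
$\Phi_0$, $M_t$ and $U_t$. By (\ref{r}),
$\sum_ta^{-t}U_t=\Phi_0-\Phi_{T+1}+\sum_ta^{-t}r_t$. Therefore
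\begin{align*}
\Theta&=\theta_1-\Phi_{T+1}+e_0+\sum_{t=1}^Ta^{-t}(X_{1,t}+V_t+r_t)\\
&=\theta_1-\Phi_{T+1}+a^{-T}e_T .
\end{align*}
Moreover, $e_t=\sum_{k\le t}a^{k-t}(V_k+r_k)$. With probability tending to one,
$|e_t|^2\le cm$ for all $t$, and then
$|\Theta-\theta_1-\theta_2|\le ca^{-T}\sqrt m$. By the volume bound, the cube
$[0,1]^m$ contains $e^{m(T\log a-c)}$ points whose mutual distances exceed twice
this radius. With these as message points, the error probability vanishes and
the rate tends to $\log a$.

It remains to check the power of encoder 1. The vectors $V_t$ are uncorrelated,
because $V_t$ has mean zero given $\theta_2$ and the interferences, codebooks and
noises of the later rounds. Also, $E|V_t|^2\le m\sigma^2$. For $t\ge1$ this gives
\[
\Bigl(\tfrac1mE|X_{1,t}|^2\Bigr)^{1/2}\le
(a-a^{-1})\left[\frac{\sigma}{\sqrt{1-a^{-2}}}+\frac{\eps}{1-a^{-1}}\right]
=\sigma\sqrt{a^2-1}+(a+1)\eps,
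\]
which is less than $\sqrt{P_1}$ for large $\ell$, by (\ref{a}). Round $0$ has
expected energy at most $cm$, even if $\Phi_0$ is decoded wrongly, and this is
negligible as $T\to\infty$.

Finally, let the actual encoder 1 fall silent whenever it is about to spend
more than $cm$ in a round $t\ge1$, with $c$ large enough. It agrees with the
idealized encoder with probability tending to one. The exceptional event
therefore adds $o(1)$ to both the error probability and the power. This proves
Theorem \ref{thm:fb}. Q.E.D.

\subsection{Comments}
\begin{enumerate}
\item No alignment of the users' codebooks is involved. Gaussian random binning,
which by itself achieves nothing here, is decoded by the other encoder. The
receiver never decodes $U_t$.
\item Feedback is needed at one encoder only, and only at the end of each round.
\item The expression $R_{\rm fb}$ also arises in \cite{PZEK}, for the helper
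problem, which has a single interference and no feedback.
\end{enumerate}

\section{The Capacity Without Feedback}

The direct part of Theorem \ref{thm:nofb} is (\ref{RL}). For the converse, we
compare the output with two auxiliary outputs, each of which obeys a
single--user dirty paper bound. The comparison loses a term proportional to a
certain estimation error. We show that the same estimation error forces a larger
slack in the single--user bounds, so that nothing is lost overall.

\subsection{Preliminaries}

Scale all signals so that $\sqrt{P_1}+\sqrt{P_2}=P_0$. Put
$b_j=1-\sqrt{P_j}$, $b=(b_1,b_2)^T$, $s=b_1+b_2$ and $\lambda=b/s$. Direct
calculation gives
\[
s=N_0/P_0,\qquad N=s-|b|^2,\qquad \max_j\lambda_j=\rho .
\]
In particular, $\lambda$ is a probability vector with positive entries, and
$R_{\rm lat}=-\frac12\log s$. Let
\[
q=\sqrt{\min\{Q_1,Q_2\}},\qquad h_0=g(Q_1+Q_2)-\frac3{2q}.
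\]
Fix a code without feedback, and let $W$ comprise both messages and the common
randomness. We will prove that
\begin{equation}\label{goal}
\tfrac1nh(Y^n|W)\ge h_0+\tfrac12\log s .
\end{equation}
Since $P_1,P_2,N\le1$, we have
$\frac1nh(Y^n)\le g((\sqrt{Q_1+Q_2}+3)^2)\le g(Q_1+Q_2)+3/q$. Fano's inequality
then yields $R_1+R_2\le R_{\rm lat}+9/(2q)$, and the theorem follows as
$q\to\infty$.

From here on, signals are $n$--vectors and we drop the superscript $n$. All
entropies, informations and estimates are conditioned on $W$. Entropies,
informations and mean square errors are divided by $n$, and
$\langle A,B\rangle=\frac1nE[A\cdot B]$. A $2\times2$ matrix acts on a pair of
signals coordinate by coordinate, and $e_1,e_2$ are the unit vectors of
$\mathbb R^2$. Gaussian noises are white in time and independent of
$(W,S_1,S_2)$. The index $k$ always denotes the user other than $j$.

Subtracting $E[X_j|W]$ from $X_j$ does not affect (\ref{goal}). We may thus
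write $X_j=\sqrt{P_j}\,\xi_j$, where $\xi_j$ is a function of $(W,S_j)$,
$\langle\xi_j,\xi_j\rangle\le1$ and $\langle\xi_1,\xi_2\rangle=0$. With
$\xi=(\xi_1,\xi_2)^T$,
\[
Y=U+V,\qquad U=S_1+S_2+\xi_1+\xi_2,\qquad V=Z-b^T\xi .
\]
For linear combinations of $\xi_1$, $\xi_2$ and Gaussian noises, $\cov$ denotes
the \emph{nominal} covariance per symbol, computed as if $\xi_1$ and $\xi_2$
were independent and standard Gaussian. Projections refer to this inner
product. True second moment matrices are dominated by the nominal ones. For
example, $\cov(V)=s$.

We will use the following form of the entropy power inequality.

\begin{claim}\label{cl:epi}
Let $B=(B_1,B_2)^T$ satisfy $(\langle B_i,B_l\rangle)_{i,l}\preceq I$, let
$MM^T\preceq\tau I$ with $0<\tau<1$, and let $G$ be Gaussian with covariance
$I-MM^T$, independent of $(A,B)$. Then
\[
2g(1)-h(MB+G|A)\le\tau\,[2g(1)-h(B|A)].
\]
\end{claim}
\emph{Proof:} Let $D(\cdot)$ be the normalized relative entropy, given $A$, with
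respect to the standard Gaussian law. The channel $B\mapsto MB+G$ is the cascade
of $B\mapsto\sqrt\tau B+\sqrt{1-\tau}\,G'$, with $G'$ standard Gaussian, and a
channel that preserves the standard Gaussian law. The entropy power inequality
in the form \cite{Lieb}
\[
h(\sqrt\tau B+\sqrt{1-\tau}\,G'|A)\ge\tau h(B|A)+(1-\tau)h(G'),
\]
followed by data processing, gives $D(MB+G)\le\tau D(B)$. Let $J\succeq0$ be $I$
minus the second moment matrix of $B$. The left side of the claim equals
$D(MB+G)+\frac12\mathrm{tr}\,MJM^T$, and the right side equals
$\tau[D(B)+\frac12\mathrm{tr}\,J]$. Q.E.D.

\subsection{The Single--User Bounds and Their Slack}

For $0<t<1$, let $Z_j(t)$ be Gaussian noise of variance $t(1-t)$, and define
\[
B_j(t)=(1-t)\xi_j+Z_j(t),\qquad V_j(t)=Z_j(t)-t\xi_j .
\]
These are nominally orthogonal, with nominal variances $1-t$ and $t$. The
auxiliary outputs are
\[
Y_j(t)=U+V_j(t)=S_1+S_2+\xi_k+B_j(t),
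\]
and we define their slack by
\[
\delta_j(t)=h(Y_j(t))-h_0-\tfrac12\log t .
\]

\begin{claim}\label{cl:slack}
We have $\delta_j(t)\ge0$. Moreover, if $Z_j(t)$ and $Z_k(u)$ are independent,
then
\[
h\bigl(B_j(t),B_k(u)\,\big|\,Y_j(t)\bigr)\ge g(1-t)+g(1-u)-\delta_j(t)-\delta_k(u).
\]
\end{claim}
\emph{Proof:} Let $\Omega$ be $S_1+S_2$ plus fresh Gaussian noise of variance
$q$. Abbreviate $Y_j=Y_j(t)$ and $B_j=B_j(t)$. Given $(Y_j,S_k)$, the vector
$B_j$ is a translate of $-S_j$. Hence
\[
h(B_j|Y_j,S_k,\Omega)-I(S_k;Y_j|\Omega)
=h(S_j|S_k,\Omega)+g(t(1-t))-h(Y_j|\Omega).
\]
Now $h(S_j|S_k,\Omega)=g\bigl(qQ_j/(q+Q_j)\bigr)\ge g(q)-\frac1{2q}$. Also,
\[
h(Y_j|\Omega)=h(Y_j)+h(\Omega-Y_j|Y_j)-h(\Omega)\le h(Y_j)+g(q+2)-g(Q_1+Q_2),
\]
and $g(q+2)\le g(q)+1/q$. Together these give
\begin{equation}\label{key}
h(B_j|Y_j,S_k,\Omega)-I(S_k;Y_j|\Omega)\ge g(1-t)-\delta_j(t).
\end{equation}
Since $h(B_j)\le g(1-t)$, we get $\delta_j(t)\ge0$.

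Applied to user $k$, (\ref{key}) shows that
$h(B_k(u)|\Omega)\ge g(1-u)-\delta_k(u)$. As $B_k(u)$ is a function of $S_k$ and
independent noise,
\begin{align*}
h(B_j,B_k(u)|Y_j)&\ge h(B_k(u)|Y_j,\Omega)+h(B_j|Y_j,S_k,\Omega)\\
&\ge h(B_k(u)|\Omega)-I(S_k;Y_j|\Omega)+h(B_j|Y_j,S_k,\Omega).
\end{align*}
One more use of (\ref{key}) completes the proof. Q.E.D.

\begin{claim}\label{cl:mono}
For $0<t<u<1$,
\[
\delta_j(t)-\delta_j(u)\ge\int_t^u\frac{\mmse(U|Y_j(v))}{2v^2}\,dv .
\]
\end{claim}
\emph{Proof:} Let $U'=U-\xi_j$ and $\alpha=\sqrt{(1-v)/v}$. Then
$Y_j(v)/\sqrt{v(1-v)}$ is $\alpha U+\alpha^{-1}U'$ plus standard Gaussian noise.
For a linear channel with standard Gaussian noise and an input of finite second
moment, the gradient of the mutual information in the channel matrix $H$ is $HE$,
where $E$ is the error covariance of the conditional mean estimate of the input
\cite{PV}. Since $\dot\alpha/\alpha=-1/(2v(1-v))$, the cross terms cancel, and
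\[
\frac{d}{dv}I(U,U';Y_j(v))=-\frac{\mmse(U|Y_j(v))}{2v^2}
+\frac{\mmse(U'|Y_j(v))}{2(1-v)^2}.
\]
As $Y_j(v)-U'=B_j(v)$, we have $\mmse(U'|Y_j(v))\le1-v$. Finally,
$\delta_j(v)$ equals $I(U,U';Y_j(v))+\frac12\log(1-v)$ up to a constant. Hence
$\dot\delta_j(v)\le-\mmse(U|Y_j(v))/(2v^2)$. Q.E.D.

\subsection{A Genie that Links the Outputs}

Define
\[
\theta=(2+2\rho+\rho^2)s,\qquad
\kappa=\theta+s|\lambda|^2=3(1+\rho^2)s,\qquad
u=3s,\qquad \tau=\frac{\kappa}{1-u}.
\]
Condition (\ref{cond}) implies $u<1$ and
\begin{equation}\label{num}
\tau\le1-\rho=\min_j\lambda_j,\qquad
\frac1\kappa\ge\frac1{1-\rho}+\frac1{1+\rho^2}\ge\frac52 .
\end{equation}
The genie provides the pair $K=\xi+G$. Here $(Z,G)$ is jointly Gaussian, with
$\cov(G)=(\theta^{-1}-1)I$ and $\cov(G,Z)=b$. This joint covariance is positive
definite, because the required inequality $|b|^2<(\theta^{-1}-1)N$ is equivalent
to $\kappa<1$. We have
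\[
\cov(K)=\theta^{-1}I,\qquad \cov(K,V)=0 .
\]
The projection of $\xi$ on the span of $(K,V)$ is therefore $\theta K-\lambda V$,
with error covariance
\begin{equation}\label{Delta}
\Delta=(1-\theta)I-s\lambda\lambda^T\succeq(1-\kappa)I .
\end{equation}
Let $\hat U=E[U|Y,K]$ and $\mu=\mmse(U|Y,K)$.

The auxiliary outputs can be formed from $(Y,K)$. Indeed, $Y-(te_j-b)^TK$ equals
$U-t\xi_j$ plus Gaussian noise of variance $s+\theta^{-1}|te_j-b|^2-t^2$. For
$t=(1+y)s$, this variance is at most $t(1-t)$ if and only if
\[
f_j(y)=y^2+(2\lambda_k-2-2\rho-\rho^2)y+2\lambda_k^2\le0 ,
\]
with equality in both together. The function $f_j$ is convex, $f_j(0)>0$, and
$f_j(y)\le(y-2)(y-\rho^2)$ for $y\ge0$. Consequently, there is a number
$t_j\in(s,(1+\rho^2)s]$ for which we may take
\[
Y_j(t_j)=Y-(t_je_j-b)^TK .
\]
For every $v\in[t_j,u]$, moreover, $Y_j(v)$ can be simulated from $(Y,K)$ and
fresh noise, so that $\mmse(U|Y_j(v))\ge\mu$. Claim \ref{cl:mono} now gives
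\begin{equation}\label{gain}
\delta_j(t_j)-\delta_j(u)\ge\frac\mu2\left(\frac1{t_j}-\frac1u\right)
\ge\frac{2-\rho^2}{2\kappa}\,\mu .
\end{equation}
Below, $Y_j$, $V_j$ and $B_j$ refer to this realization at $t_j$.

\begin{claim}\label{cl:cmp}
Let $\phi_j=(\lambda-e_j)^T\Delta^{-1}(\xi+e_jV_j)$. Then
\[
h(Y)-h_0-\tfrac12\log s\ \ge\
(1-\tau)\delta_j(t_j)-\tau\delta_k(u)-\langle\phi_j,U-\hat U\rangle .
\]
\end{claim}
\emph{Proof:} Take $j=1$ and write $t=t_1$. The change of variables from $(Y,K)$
to $(Y_1,K)$ has unit determinant, and $h(K|Y)\le2g(1/\theta)$. Hence
\begin{equation}\label{start}
h(Y)\ge h(Y_1)+h(K|Y_1)-2g(1/\theta).
\end{equation}
We bound $h(K|Y_1)$ from below in three steps.

\noindent\underline{A linear decomposition:} Let $pV_1$, with
$p\in\mathbb R^2$, be the projection of $K$ on $V_1$. Put $F=K-pV_1$ and
$\Sigma_F=\cov(F)$. The triples $(F,V_1)$ and $(K,V)$ are related by a linear
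map of unit determinant, so
\begin{equation}\label{det}
t\det\Sigma_F=s/\theta^2 .
\end{equation}
Let $\chi=\xi+e_1V_1=(B_1,\xi_2)^T$. Both $\chi$ and $F$ are nominally orthogonal
to $V_1$, and $(\chi,V_1)$ spans the same space as $(\xi,Z_1(t))$. Projecting $F$
on this space gives
\[
F=M\chi+\tilde G ,
\]
where $M$ is a matrix and $\tilde G=G-E[G|Z_1(t)]$. The noise $\tilde G$ is
Gaussian, has covariance $\tilde\Sigma\succ0$, and is independent of
$(S_1,S_2,Y_1)$.

The projection of $\chi$ on $F$ equals its projection on $(F,V_1)$, that is, on
$(K,V)$. It is $\theta K-\lambda V+e_1V_1$, and its error covariance is $\Delta$.
By the usual formula of linear estimation, it also equals
$\Delta M^T\tilde\Sigma^{-1}F$. Express both forms in terms of $(K,V_1)$ and
compare the coefficients of $V_1$. This gives
$M^T\tilde\Sigma^{-1}p=\Delta^{-1}(\lambda-e_1)$, and therefore
\begin{equation}\label{phi}
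p^T\tilde\Sigma^{-1}M\chi=\phi_1 .
\end{equation}

\noindent\underline{From $K$ to $F$:} Draw $U^*$ from the conditional law of $U$
given $(Y_1,K)$, independently of all else. Put $F^*=K-p(Y_1-U^*)$. Then
$(F^*,Y_1)$ has the same law as $(F,Y_1)$, and $F-F^*=p(U-U^*)$. Since $\chi$ is
a function of $(S_1,S_2,Y_1)$, data processing gives
\begin{align*}
h(K|Y_1)&=h(\tilde G)+I(S_1,S_2;K|Y_1)\\
&\ge h(\tilde G)+I(\chi;F^*|Y_1)\\
&\ge h(\tilde G)+h(F|Y_1)-h(F^*-M\chi).
\end{align*}
Bound the last entropy by the cross entropy with the density of
$\tilde G=F-M\chi$. The terms quadratic in $F^*$ and in $F$ have equal
expectations, so only the cross terms remain. By (\ref{phi}),
\[
h(F^*-M\chi)\le h(\tilde G)+\langle\phi_1,U-U^*\rangle
=h(\tilde G)+\langle\phi_1,U-\hat U\rangle .
\]
Thus
\begin{equation}\label{rep}
h(K|Y_1)\ge h(F|Y_1)-\langle\phi_1,U-\hat U\rangle .
\end{equation}

\noindent\underline{The entropy of $F$:} Let
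$\Gamma=\cov(F,\xi)=\cov(F,\chi)=M\,\mathrm{diag}(1-t,1)$. The matrix
$\Gamma^T\Sigma_F^{-1}\Gamma$ is the covariance of the projection of $\xi$ on $F$.
It is therefore at most $I-\Delta\preceq\kappa I$, and so
$\Gamma\Gamma^T\preceq\kappa\Sigma_F$. Generate $B_2(u)$ with fresh noise, and set
\[
B=\left(\frac{B_1}{\sqrt{1-t}},\frac{B_2(u)}{\sqrt{1-u}}\right)^T,\qquad
M'=\Gamma\,\mathrm{diag}(1-t,1-u)^{-1/2}.
\]
Then $\cov(B)=I$ and $M'M'^T\preceq\tau\Sigma_F$. Also, $M'B$ equals $M\chi$ plus
Gaussian noise independent of $(S_1,S_2,Y_1)$. Add to $M'B$ fresh Gaussian noise
of covariance $\Sigma_F-M'M'^T$. The result has the same conditional law as $F$,
given $(S_1,S_2,Y_1)$. Claim \ref{cl:epi}, applied with the matrix
$\Sigma_F^{-1/2}M'$, and Claim \ref{cl:slack} now yield
\begin{equation}\label{hF}
h(F|Y_1)\ge2g(1)+\tfrac12\log\det\Sigma_F-\tau[\delta_1(t)+\delta_2(u)].
\end{equation}
Substituting (\ref{det}), (\ref{rep}) and (\ref{hF}) into (\ref{start}), and
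using the definition of $\delta_1(t)$, proves the claim. Q.E.D.

\subsection{Completion of the Converse}

Average Claim \ref{cl:cmp} over $j$ with the weights $\lambda_j$. The terms of
$\phi_j$ that involve $\xi$ cancel, because $\sum_j\lambda_j(\lambda-e_j)=0$.
Since $V_j=Y_j-U$, and $Y_j$ is a function of $(Y,K)$, we have
$\langle V_j,U-\hat U\rangle=-\mu$. Hence, by (\ref{Delta}),
\begin{align*}
\sum_j\lambda_j\langle\phi_j,U-\hat U\rangle
&=\mu\sum_j\lambda_j(e_j-\lambda)^T\Delta^{-1}(e_j-\lambda)\\
&\le\frac{2\lambda_1\lambda_2}{1-\kappa}\,\mu\le\frac{\mu}{2(1-\kappa)} .
\end{align*}
In the average, $\delta_j(u)$ has the coefficient $-\tau\lambda_k$. By
(\ref{num}), $\tau\lambda_k\le(1-\tau)\lambda_j$. Using $\delta_j(u)\ge0$, then
(\ref{gain}) and $1-\tau\ge\rho$, we obtain
\begin{align*}
h(Y)-h_0-\tfrac12\log s
&\ge(1-\tau)\sum_j\lambda_j[\delta_j(t_j)-\delta_j(u)]-\frac{\mu}{2(1-\kappa)}\\
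&\ge\frac{\mu}{2(1-\kappa)}\left[\rho(2-\rho^2)\,\frac{1-\kappa}{\kappa}-1\right].
\end{align*}
On $[\frac12,1]$ we have $\rho(2-\rho^2)\ge\frac78$, and (\ref{num}) gives
$(1-\kappa)/\kappa\ge\frac32$. The bracket is therefore positive. This
establishes (\ref{goal}), and with it Theorem \ref{thm:nofb}. Q.E.D.

Comments:
\begin{enumerate}
\item For the lattice strategies of \cite{PZEK}, $U$ is, up to a shift determined
by $W$, the lattice point that the receiver decodes. The proof defines $U$ for an
arbitrary code and assumes no structure.
\item The outputs $Y_j(t)$ are obtained by rescaling the inputs and changing the
noise while $\xi_j$ remains a function of $(W,S_j)$. This is the step that
feedback invalidates.
\item Auxiliary receivers are a known converse technique \cite{GN}. The path
$t\mapsto V_j(t)$ is a Brownian bridge, as in the entropy representation of
F\"ollmer (see \cite{Lehec}), and resampling from the posterior is a standard
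device of Bayesian inference.
\item Two questions remain open. We have not determined $C$ when $\rho<1$ and
(\ref{cond}) fails. The threshold $\mathrm{SNR}\ge10$ was not optimized, although
some threshold is necessary, since time sharing improves on $R_{\rm lat}$ at low
SNR \cite{PZEK}. Nor have we determined $C_{\rm fb}$ for $|P_1-P_2|<N$, where we
have shown only that $R_{\rm fb}\le C_{\rm fb}\le R_{\rm out}$.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Costa} M.~H.~M.~Costa, ``Writing on dirty paper,'' \emph{IEEE Trans.\
Inform.\ Theory}, vol.~29, pp.~439--441, 1983.

\bibitem{MW} N.~Merhav and T.~Weissman, ``Coding for the feedback
Gel'fand--Pinsker channel and the feedforward Wyner--Ziv source,'' \emph{IEEE
Trans.\ Inform.\ Theory}, vol.~52, pp.~4207--4211, 2006.

\bibitem{SK} J.~P.~M.~Schalkwijk and T.~Kailath, ``A coding scheme for additive
noise channels with feedback, Part I,'' and J.~P.~M.~Schalkwijk, ``Part II,''
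\emph{IEEE Trans.\ Inform.\ Theory}, vol.~12, pp.~172--189, 1966.

\bibitem{LE} J.~Liu and N.~Elia, ``Writing on dirty paper with feedback,''
\emph{Commun.\ Inform.\ Syst.}, vol.~5, 2005.

\bibitem{WVA} W.~Wu, S.~Vishwanath and A.~Arapostathis, ``On the capacity of
multiple access channels with state information and feedback,'' preprint, 2006.

\bibitem{LA} ``Feedback can increase capacity of a DMC with one--step state
lookahead at the encoder,'' arXiv:2612.32614, 2026.

\bibitem{PZ} T.~Philosof and R.~Zamir, ``On the loss of single--letter
characterization: the dirty multiple access channel,'' \emph{IEEE Trans.\
Inform.\ Theory}, vol.~55, pp.~2442--2454, 2009.

\bibitem{PZEK} T.~Philosof, R.~Zamir, U.~Erez and A.~J.~Khisti, ``Lattice
strategies for the dirty multiple access channel,'' \emph{IEEE Trans.\ Inform.\
Theory}, vol.~57, pp.~5006--5035, 2011.

\bibitem{WNPS} M.~P.~Wilson, K.~Narayanan, H.~D.~Pfister and A.~Sprintson,
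``Joint physical layer coding and network coding for bidirectional relaying,''
\emph{IEEE Trans.\ Inform.\ Theory}, vol.~56, pp.~5641--5654, 2010.

\bibitem{NG} B.~Nazer and M.~Gastpar, ``Compute--and--forward: harnessing
interference through structured codes,'' \emph{IEEE Trans.\ Inform.\ Theory},
vol.~57, pp.~6463--6486, 2011.

\bibitem{Wang} I.-H.~Wang, ``Approximate capacity of the dirty multiple--access
channel with partial state information at the encoders,'' \emph{IEEE Trans.\
Inform.\ Theory}, vol.~58, 2012.

\bibitem{MaW} E.~Martinian and G.~W.~Wornell, ``Source coding with fixed lag side
information,'' \emph{Proc.\ Allerton Conf.}, 2004, arXiv:cs/0410008.

\bibitem{Lieb} E.~H.~Lieb, ``Proof of an entropy conjecture of Wehrl,''
\emph{Commun.\ Math.\ Phys.}, vol.~62, pp.~35--41, 1978.

\bibitem{PV} D.~P.~Palomar and S.~Verd\'u, ``Gradient of mutual information in
linear vector Gaussian channels,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~52,
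pp.~141--154, 2006.

\bibitem{GN} A.~Gohari and C.~Nair, ``Outer bounds for multiuser settings: the
auxiliary receiver approach,'' \emph{IEEE Trans.\ Inform.\ Theory}, vol.~68,
pp.~701--736, 2022.

\bibitem{Lehec} J.~Lehec, ``Representation formula for the entropy and functional
inequalities,'' \emph{Ann.\ Inst.\ H.\ Poincar\'e Probab.\ Statist.}, vol.~49,
pp.~885--899, 2013.

\end{thebibliography}

\end{document}
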